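# Data-Driven Model Selection in Adversarial Environments: Optimal Regret and the Best-of-Both-Worlds Frontier

Claude

*Autonomous unpublished manuscript*

## Abstract

We study model selection among $M$ black-box bandit algorithms when no regret bound is known for any of them. Pacchiano, Dann and Gentile (2024) showed how to compete with the *realized* regret $d\sqrt T$ of the best one in i.i.d. environments, and left the adversarial case open. We give a meta-learner with regret $\tilde O(d^2\sqrt{MT})$, with high probability, against adaptive adversaries and for arbitrary base learners. More generally, every guarantee in terms of the best learner's coefficient that is attainable in i.i.d. environments is attainable against such adversaries, up to logarithmic factors.

We also determine the trade-off between this worst-case guarantee and the regret spent on learners that are suboptimal by a gap. A price $d^\alpha\sqrt T$ goes with an overhead of order $T^{1/\alpha}$, and an exponential price goes with a polylogarithmic overhead. Finally, we show that restarts or copies of the base learners are indispensable, even when only the contexts are non-stochastic.

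## 1 INTRODUCTION

A meta-learner for online model selection holds a pool of bandit or reinforcement learning algorithms, and must do nearly as well as the one that suits the environment. There are two main general-purpose methods. Corralling (Agarwal et al., 2017) tolerates adversarial rewards, but competes with a-priori bounds on the expected regret of base learners that are stable under importance weighting. Regret balancing (Pacchiano et al., 2020b; Cutkosky et al., 2021) needs a candidate regret bound for each learner.

Pacchiano et al. (2024) removed the candidate bounds. If some base learner happens to incur regret at most $d\sqrt n$ over its first $n$ rounds, for all $n$, their meta-learner has regret $\tilde O(dM\sqrt T+d^2\sqrt{MT})$. Their method compares average rewards collected at different times, so it needs a stationary environment. They expected that randomization would extend it to arbitrary contexts, and left adversarial rewards as a harder problem.

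The central difficulty is that a learner that looks bad may merely be slow. Without a bound on $d$, no amount of evidence lets the meta-learner dismiss it. Patience costs regret when the learner really is bad, and impatience costs regret when it is slow. Non-stationarity makes this worse: a learner that has already run for $n$ rounds can be wrong for another $d\sqrt n$ rounds without exceeding its coefficient.

We obtain four results.

1. **Adversarial environments.** Our meta-learner, RATCHET, has regret $\tilde O(d^2\sqrt{MT})$ in terms of realized coefficients, against adaptive adversaries and with no assumption on the base learners (Theorem 3.1). This also removes the term $dM\sqrt T$ in the i.i.d. case.
2. **Best of both worlds.** The user may replace $\sqrt M d^2$ by a steeper price $f(d)$. The same run then has adversarial regret $\tilde O(f(d)\sqrt T)$ and, after a burn-in, spends only $\tilde O(f^{-1}(\Delta\sqrt T)^2/\Delta)$ on a learner with gap $\Delta$ (Theorem 3.2).
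3. **Optimality.** This trade-off cannot be improved beyond logarithmic factors, even in i.i.d. environments (Theorem 4.1). Moreover, whatever prices any meta-learner can promise to the $M$ learners in i.i.d. environments, RATCHET can promise in adversarial ones (Corollary 4.2).
4. **One run per learner is not enough.** With a single instance of each base learner, no bound $\tilde O(\mathrm{poly}(d)\sqrt T)$ is possible under arbitrary contexts (Theorem 4.3). For the price $d^2$, $\Theta(\log T/\log\log T)$ instances are necessary and sufficient.

## 2 SETUP AND NOTATION

Let $\Pi$ be a set of policies. In each round $t\le T$, the environment uses the history to choose a hidden value function $v_t:\Pi\to[0,1]$. The learner plays a policy $\pi_t$. It observes a reward $r_t\in[0,1]$ with conditional mean $v_t(\pi_t)$, along with any side information, such as a context or a trajectory. There are three cases of interest:

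- **i.i.d.:** $v_t=v$ for all $t$.
- **Arbitrary contexts:** $v_t(\pi)$ is a fixed function of $\pi$ and of the context of round $t$.
- **Adversarial:** $v_t$ is unrestricted. This includes the usual noiseless model $r_t=v_t(\pi_t)$.

A *benchmark* is a sequence $v_t^\star\in[0,1]$, each term determined together with $v_t$. The main example is $v_t^\star=v_t(\pi_\star)$ for a fixed policy $\pi_\star$. We write
$$\mathrm{reg}_t=v_t^\star-v_t(\pi_t),\qquad \mathrm{Reg}(t)=\sum_{s\le t}\mathrm{reg}_s .$$
The notation $\tilde O$ hides powers of $\log(MT/\delta)$.

**Base learners.** There are $M<T$ base learners, and the meta-learner may launch several *instances* of each. A restart counts as a new instance. In each round the meta-learner selects an instance and plays the policy it proposes. It then either *feeds* the unmodified observation to that instance or discards the observation. An instance's clock advances only when it is fed.

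### 2.1 Data-Driven Model Selection

Let $n_t^{i,w}$ be the number of rounds up to $t$ in which instance $w$ of learner $i$ was fed. Let $\mathrm{Reg}^{i,w}_t$ be the sum of $\mathrm{reg}_s$ over those rounds.

**Definition 2.1 (realized coefficients).** The regret coefficient of learner $i$ and its monotonic version are
$$d_t^i=\max\Big\{1,\ \max_{w:\,n_t^{i,w}\ge1}\frac{\mathrm{Reg}_t^{i,w}}{\sqrt{n_t^{i,w}}}\Big\},\qquad \bar d^i_t=\max_{s\le t}d_s^i .$$

These are random variables. With one instance in an i.i.d. environment, they are the coefficients of Pacchiano et al. (2024) for $d_{\min}=1$.

**Definition 2.2 (price curve).** A price curve is a continuous function $f:(0,\infty)\to(0,\infty)$ such that $f(d)/d^2$ is constant on $(0,1]$ and nondecreasing on $[1,\infty)$.

Each learner $i$ is assigned a price curve $f_i$. It states that we accept regret $f_i(d)\sqrt t$ if learner $i$ turns out to have coefficient $d$. Unlike a candidate bound, it asserts nothing about the learner. We set
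$$a_i=f_i(1),\qquad b=\sum_j\frac1{a_j},\qquad b_i=\sum_{j\ne i}\frac1{a_j},$$
and assume $a_i\in[1/T,T]$. The default is $f_i(d)=\sqrt M d^2$, for which $b=\sqrt M$.

### 2.2 Running Examples

**Hyper-parameter tuning.** The base learners run one algorithm with different learning rates or exploration parameters. Some may have no guarantee at all, and we wish to match whichever works on the sequence at hand.

**Choosing a policy class.** Learner $i$ is an adversarial bandit algorithm over a class $\Pi_i$, for example linear policies of a given dimension. Each proposal is a fresh draw from a distribution determined by the data the instance has been fed. Our feeding decisions do not depend on that draw, so each instance faces an ordinary adaptive adversary, and its usual high-probability bound controls $d_t^i$. In an i.i.d. environment, a finite class that contains no optimal policy has a positive gap.

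## 3 DATA-DRIVEN SELECTION WITH A RATCHET

Algorithm 1 has three ingredients.

**Routing.** Learner $i$ has one instance for each power of two $w$. That instance is on duty when the learner's selection probability is about $1/w$, and it is then fed with overall probability exactly $1/w$. Hence $w$ times its realized regret estimates its regret over all its rounds on duty.

**Sampling by deficit.** A learner with coefficient $d$, sampled at rate $p$, may appear to trail by $d\sqrt{t/p}$ just because it receives little data. When its estimated deficit is $x$, we must still protect all coefficients up to $d\approx f_i^{-1}(x/\sqrt t)$. We therefore use $p\approx td^2/x^2$. This rule is encoded by
$$\psi_i(u)=\big(f_i^{-1}(u)/u\big)^2 .$$

**Ratchet.** A learner is permanently forgiven one eighth of the largest deficit it has ever had. This credit pays for regret incurred at low sampling rates, even if the learner later recovers.

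> **Algorithm 1: RATCHET**
>
> **Input:** price curves $f_1,\dots,f_M$, horizon $T$, failure probability $\delta$.
>
> Set $L=\lceil4\log_2(8MT/\delta)\rceil$, $\Lambda=3200L$, and $\sigma_t=\Lambda\sqrt t$ for $t>M$. Play the first $M$ rounds arbitrarily, feeding no instance. Set $\widehat C^i_M=X^i_M=0$.
>
> **For** $t=M+1,\dots,T$:
>
> 1. Find $\lambda_t\in\mathbb R$ and deficits $x_t^i>0$ such that the numbers $p_t^i=\psi_i(x_t^i/\sigma_t)$ sum to one and
> $$x_t^i+\tfrac18X_t^i=\widehat C^i_{t-1}+a_i\sigma_t-\lambda_t,\qquad X_t^i=\max\{X_{t-1}^i,x_t^i\}.\tag{1}$$
> 2. Set $q_t^i=(1-\frac M{2t})p_t^i+\frac1{2t}$. Let $w_t^i$ be the least power of two that is at least $1/q_t^i$.
> 3. Draw $i_t\sim q_t$. Play the proposal of instance $w_t^{i_t}$ of learner $i_t$, and observe $r_t$.
> 4. Using an independent coin, feed that instance with probability $1/(q_t^{i_t}w_t^{i_t})$.
> 5. Let $\omega_t^i=w_t^i$ if an instance of learner $i$ was fed, and $\omega_t^i=0$ otherwise. Set $\hat c_t^i=\omega_t^i(1-r_t)$ and $\widehat C_t^i=\widehat C_{t-1}^i+\hat c_t^i$.

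Step 1 is a one-dimensional search with a unique solution. Each $x_t^i$ decreases continuously in $\lambda_t$, and $\sum_ip_t^i$ increases from $0$ to $\infty$ on the range where all deficits are positive. The algorithm uses $O(\log T)$ instances per learner, and the horizon enters only through $L$.

### 3.1 Adversarial Environments

**Theorem 3.1.** *Fix any environment, any base learners and any benchmark. With probability at least $1-\delta$, for all $t\le T$, all $i\in[M]$ and all $d\ge d_t^i$,*
$$\mathrm{Reg}(t)=O\Big(L^2\,b_i\sqrt t+L\big(d+f_i(d)\big)\sqrt t+LM\Big).$$
*More generally, let $\nu$ be a distribution on countably many benchmarks, unknown to the algorithm. With probability at least $1-\delta$ the bound holds for all of them simultaneously, provided also that $d^2\ge\ln(1/\nu(v^\star))$.*

The second statement covers the best policy in hindsight. With the default curves, the first gives
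$$\mathrm{Reg}(t)=\tilde O\Big(\min_i\,(d_t^i)^2\sqrt{Mt}\Big).$$
Only the coefficient at time $t$ appears, so a learner that starts badly and recovers is judged by its current record.

**Single runs in i.i.d. environments.** The theorem does not require instances to be independent. In an i.i.d. environment, we can simulate all instances of a learner from one real run with proposals $\pi_{(1)},\pi_{(2)},\dots$ An instance that has been fed $n$ times proposes $\pi_{(n+1)}$. The first observation fed at each position is passed on to the real run.

Every instance then has the regret curve of that one run. This gives $\tilde O(\bar d^{\,2}\sqrt{MT})$ in terms of the single-run monotonic coefficient $\bar d$ of Pacchiano et al. (2024), and preserves their ability to exploit one lucky run. Putting both versions of each learner in the pool gives this guarantee and the adversarial one together.

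### 3.2 Environments With Gaps

A set $J$ of learners satisfies the *gap condition* if, in every round,

- $v_t(\pi)\le v_t^\star$ for all policies $\pi$, and
- $v_t(\pi)\le v_t^\star-\Delta_j$ for every policy $\pi$ that learner $j\in J$ may propose, where $\Delta_j\in(0,1]$.

Stationarity is not required. The algorithm knows neither $J$, nor the gaps, nor whether the condition holds.

**Theorem 3.2.** *Suppose that $J\neq\emptyset$ satisfies the gap condition, and let $\Delta=\min_{j\in J}\Delta_j$. With probability at least $1-\delta$, for all $t\le T$,*
$$\mathrm{Reg}(t)\le 8\sum_{i\notin J}\sum_w\mathrm{Reg}_t^{i,w}+O\Big(L^3\sum_{j\in J}\frac{f_j^{-1}(\Delta_j\sqrt t)^2}{\Delta_j}+\frac{L^4H^2}{\Delta}+LM\Big),$$
*where $H=b+\min_if_i(\bar d_t^i)$.*

The first term is the regret that the remaining learners incur themselves. We call the sum over $J$ the *overhead*, and $L^4H^2/\Delta$ the *burn-in*. The table lists three choices of a common curve, for equal gaps and up to logarithmic factors. Here $\alpha\ge2$ and $K\ge1$ are free parameters.

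| $f(d)/\sqrt M$ for $d\ge1$ | Adversarial regret | Overhead |
|---|---|---|
| $d^2$ | $d^2\sqrt{MT}$ | $\sqrt{MT}$ |
| $d^\alpha$ | $d^\alpha\sqrt{MT}$ | $\frac M\Delta\big(\Delta^2T/M\big)^{1/\alpha}$ |
| $d^2e^{(d-1)/K}$ | $d^2e^{d/K}\sqrt{MT}$ | $MK^2/\Delta$ |

With the last curve, the total regret is polylogarithmic in $T$ whenever the learners outside $J$ have polylogarithmic regret and there is at least one of them.

A gap between *policies* can be exploited even if all base learners have $\sqrt T$ regret. Suppose that each learner can be launched with one policy excluded, and proceed in epochs.

- Each epoch has a candidate policy $\hat\pi$, initially arbitrary.
- Run RATCHET afresh on $M+1$ learners: the $M$ base learners with $\hat\pi$ excluded, and one that always proposes $\hat\pi$. Use a common curve $f$ with $f(1)=\sqrt{M+1}$.
- When $t$ is a power of two, check whether another policy has been played in more than half of all rounds so far. If so, start a new epoch with that policy as the candidate.

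**Corollary 3.3.** *Take the benchmark $v_t(\pi_\star)$. Let $d$ be the least number such that, in every epoch, some member of the pool has monotonic coefficient at most $d$. With probability at least $1-\delta$, the procedure has regret $\tilde O(f(d)\sqrt T)$. If all policies $\pi\neq\pi_\star$ always satisfy $v_t(\pi)\le v_t(\pi_\star)-\Delta$, then also*
$$\mathrm{Reg}(T)=\tilde O\Big(\frac{f(d)^2+Mf^{-1}(\Delta\sqrt T)^2}{\Delta}\Big).$$

### 3.3 Discussion, Comparison to the Literature

The data-driven guarantees of Pacchiano et al. (2024), and the Bayesian ones of Afshar et al. (2026), concern stochastic environments. The gap-dependent results of Arora et al. (2021), Pacchiano et al. (2020b) and Cutkosky et al. (2021) are also stochastic, and use known or candidate regret bounds.

The closest best-of-both-worlds result is due to Pacchiano et al. (2022). It assumes nested classes, candidate bounds, and base learners that are stable under importance weighting. For nested linear bandits its gap-dependent bound scales as $d^2K^2/\Delta$, where $K$ is the coefficient of the largest model (see the summary in Jin et al., 2024). Corollary 3.3 needs none of these three assumptions. If $K\ge d$ is known, the exponential curve gives $\tilde O(M(d^4+K^2)/\Delta)$.

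Several of our tools are borrowed.

- Routing among instances fed at dyadic rates is the STABILISE procedure of Jin et al. (2023). Withholding feedback appears in Singla et al. (2018) and Dann et al. (2023).
- Step 1 is an implicitly normalized forecaster (Audibert and Bubeck, 2009). Its shape ranges from the log-barrier, $\psi(u)\propto1/u$, to that of Tsallis-INF, $\psi(u)\propto1/u^2$ (Zimmert and Seldin, 2021).
- Compensating a learner for its smallest past probability originates in Agarwal et al. (2017). Foster et al. (2020) implement it by a bias, and Lee et al. (2020) use it for high-probability bounds.
- The epochs in Corollary 3.3 follow Wei et al. (2022), Pacchiano et al. (2022) and Dann et al. (2023).

Corral combined with such routing already yields *expected* regret $\tilde O(d^2\sqrt{MT})$ when $d$ is an a-priori worst-case coefficient. Our addition is a sampling rule and a compensation that work for every realized coefficient and every price curve. The compensation is also small enough to preserve gaps. To our knowledge, the resulting frontier and the transfer from i.i.d. to adversarial environments are new.

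## 4 LOWER BOUNDS

In this section a meta-learner may know $T$, launch instances, discard observations, and replay policies proposed earlier. We say that it *promises* functions $F_1,\dots,F_M$ if the following holds. For all $i$ and $d\ge1$, all i.i.d. environments, and all pools with $\bar d_T^i\le d$ almost surely,
$$\mathbb E\,\mathrm{Reg}(T)\le F_i(d)\sqrt T .$$
The benchmark is the optimal value. The functions $F_i$ are arbitrary.

**Theorem 4.1.** *Suppose a meta-learner promises $F_1,\dots,F_M$, and let $J\subsetneq[M]$. For $j\in J$, let $\Delta_j\in(0,1/2]$ and $d_j\ge1$ satisfy $F_j(d_j)\le\Delta_j\sqrt T/2$. There is an i.i.d. problem in which the learners outside $J$ have zero regret, each $j\in J$ has gap $\Delta_j$, and*
$$\mathbb E\,\mathrm{Reg}(T)\ge\sum_{j\in J}\frac{d_j^2}{16\Delta_j}.$$

The proof uses slow learners in the manner of Pacchiano et al. (2020a). Related frontiers appear in Lattimore (2015), Cutkosky et al. (2020), and Marinov and Zimmert (2021).

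To compare with Theorem 3.2, suppose the promise to learner $j$ is $\kappa f_j$ with $\kappa\ge1$, and $2\kappa a_j/\sqrt T\le\Delta_j\le1/2$. We may take $d_j=f_j^{-1}(\Delta_j\sqrt T/(2\kappa))$. Since $f_j^{-1}(u)^2/u$ is nonincreasing,
$$d_j^2\ge f_j^{-1}(\Delta_j\sqrt T)^2/(2\kappa).$$
The overhead is therefore optimal term by term, up to logarithmic factors, for any meta-learner that keeps the prices $f_j$ up to such factors. In particular, the $\sqrt T$ overhead at constant gaps is a consequence of choosing the price $d^2$.

**Corollary 4.2 (transfer).** *Suppose some meta-learner promises $F_1,\dots,F_M$ in i.i.d. environments. Then RATCHET can be configured so that, in every adversarial environment and for any fixed benchmark, with probability at least $1-\delta$,*
$$\mathrm{Reg}(T)=O(L^2)\cdot\min_iF_i(d_T^i)\sqrt T .$$

The transfer does require multiple instances.

**Theorem 4.3.** *Let $M=2$, $A\ge1$ and $\alpha\ge2$. Consider environments with a context sequence fixed in advance, deterministic rewards, and one policy that is optimal in every context. Suppose a meta-learner uses at most $k$ instances per learner and has expected regret at most $Ad^\alpha\sqrt T$ whenever some learner has $\bar d_T^i\le d$ almost surely. Then*
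$$A>\frac{T^{1/(4\alpha S+2)}}{17(k+1)^2},\qquad\text{where } S=\sum_{l=0}^{k-1}(\alpha-1)^l .$$

For $k=1$, the factor $A$ is polynomial in $T$ for every fixed $\alpha$. For $\alpha=2$, no guarantee better than order $d^2T^{3/5}$ is possible. So randomizing a single-run balancing rule cannot extend its guarantee to arbitrary contexts, when coefficients are measured as in Definition 2.1.

For $\alpha=2$ we have $S=k$, so a polylogarithmic $A$ requires $k=\Omega(\log T/\log\log T)$. Remark B.2 gives a matching upper bound.

## 5 CONCLUSIONS

Up to logarithmic factors, black-box model selection admits the same prices in adversarial environments as in i.i.d. ones. Each price curve determines the optimal overhead on learners with a gap, and one algorithm attains both sides. What non-stationarity costs is the need for several instances.

Our constants and logarithmic factors are not optimized, and we have not tested the algorithm empirically. In adversarial environments the guarantee depends on the worst instance of the best learner. We do not know the best dependence on the individual instances. The lower bounds concern black-box pools, and leave room for methods that exploit the structure of a particular model.

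# Appendix

## A ANALYSIS COMMON TO BOTH GUARANTEES

In Appendices A to C, sums over rounds start at $M+1$. We carry out step 1 also for $t=T+1$. We set $\sigma_M=\lambda_M=x_M^i=\hat c_M^i=\widehat C^i_{M-1}=0$, so that the first equation in (1) also holds at $t=M$.

Let $\mathbb E_s$ condition on the history and on the environment's choice in round $s$. Let $\bar v_s^i=\mathbb E_s[v_s(\pi_s)\mid i_s=i]$. By construction,
$$\mathbb E_s\omega_s^i=1,\qquad \mathbb E_s(\omega_s^i)^2=w_s^i,\qquad \mathbb E_s\hat c_s^i=1-\bar v_s^i,\qquad w_s^i\le4\min\{s,1/p_s^i\}.\tag{2}$$
Substituting $u=f_i(d)$ shows that
$$u\psi_i(u)\text{ is nonincreasing and equals }1/a_i\text{ on }(0,a_i],\qquad u^2\psi_i(u)\text{ is increasing}.\tag{3}$$

Put $Z_t^i=\max_{M<s\le t}\sqrt{sw_s^i}$, with $Z_M^i=0$. By (2),
$$\max_{s\le t}w_s^i\le2Z_t^i,\qquad\sum_{s\le t}w_s^i\le L(Z_t^i)^2.\tag{4}$$
Finally, put $e_s=\min\{1,\hat c_s^{i_s}/x_s^{i_s}\}$ and $d_\nu=\max\{1,\sqrt{\ln(1/\nu(v^\star))}\}$.

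**Lemma A.1.** *Let $\xi_s$ be bounded and determined by the end of round $s$. For fixed $\eta,h>0$, with probability at least $1-e^{-h}$, for all $t$,*
$$\sum_{s\le t}(\xi_s-\mathbb E_s\xi_s)\le\eta\sum_{s\le t}(\xi_s^2+\mathbb E_s\xi_s^2)+h/\eta .$$
*If $\xi_s\in[0,1]$, each of the following holds for all $t$ with probability at least $1-e^{-L}$:*
$$\sum_{s\le t}\xi_s\le2\sum_{s\le t}\mathbb E_s\xi_s+5L,\qquad\sum_{s\le t}\mathbb E_s\xi_s\le2\sum_{s\le t}\xi_s+5L.\tag{5}$$

*Proof.* We have $e^{z-z^2}\le1+z+z^2$ for all real $z$. Indeed $e^z\le1+z+z^2$ for $z\le1$, and the left side is below one for $z>1$. Hence
$$\exp\Big(\sum_{s\le t}\big[\eta(\xi_s-\mathbb E_s\xi_s)-\eta^2(\xi_s^2+\mathbb E_s\xi_s^2)\big]\Big)$$
is a supermartingale, and Ville's inequality gives the first claim. For (5), apply it to $\pm\xi_s$ with $\eta=1/3$. ∎

**Definition A.2.** $\mathcal E$ is the event that, for all $i$, all $M<t\le T$ and all benchmarks in the support of $\nu$:

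- **(E1)** $\sum_{s\le t}(\omega_s^i)^2\le22L(Z_t^i)^2$.
- **(E2)** $\widehat C_t^i\le\sum_{s\le t}(1-v_s^\star)+\sum_{s\le t}\omega_s^i\,\mathrm{reg}_s+44Ld_\nu Z_t^i$.
- **(E3)** $|\widehat C_t^i-\sum_{s\le t}(1-\bar v_s^i)|\le44LZ_t^i$.
- **(E4)** $\sum_{s\le t}(1-v_s(\pi_s))\le\sum_{s\le t}\langle p_s,\hat c_s\rangle+34L\sqrt t+LM$.
- **(E5)** $\sum_{s\le t}e_s\le2\sum_{s\le t}\sum_j1/x_s^j+5L$.

**Lemma A.3.** $\Pr(\mathcal E)\ge1-\delta/2$.

*Proof.* We apply Lemma A.1 for every power of two $y\le4T$, and choose $y$ afterwards. Write $Z=Z_t^i\in[1,2T]$.

For (E1), apply (5) to $(\omega_s^i/y)^2\mathbf 1\{w_s^i\le y\}$. Choose $y=\max_{s\le t}w_s^i$ and use (4).

For (E2), take $\xi_s=\omega_s^i(1-r_s-\mathrm{reg}_s)$. Then $\mathbb E_s\xi_s=1-v_s^\star$ and $|\xi_s|\le2\omega_s^i$. By (E1) and (4),
$$\sum_{s\le t}(\xi_s^2+\mathbb E_s\xi_s^2)\le92LZ^2 .$$
Use $\eta=d_\nu/(8y)$ and $h=L+\ln(1/\nu(v^\star))\le2Ld_\nu^2$, and choose $y\in[Z,2Z)$. The deviation is at most $(11.5+32)Ld_\nu Z$. The same argument with $\xi_s=\pm\hat c_s^i$ and $d_\nu=1$ gives (E3).

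For (E4), take $\xi_s=1-v_s(\pi_s)-\langle p_s,\hat c_s\rangle\in[-4,1]$. Its conditional mean is $\sum_j(q_s^j-p_s^j)(1-\bar v_s^j)\le M/(2s)$. Use $\eta=1/y$ and $h=L$, with $y\in[\sqrt t,2\sqrt t)$.

For (E5), apply (5), noting that $\mathbb E_se_s\le\sum_j1/x_s^j$.

The failure probabilities sum to at most $16MTe^{-L}\le\delta/2$. ∎

Next we account for the ratchet. Define
$$Q_t^i(x)=\int_0^x\min\{1,\psi_i(z/\sigma_t)\}\,dz,\qquad R_t^i=\sum_{s\le t}p_s^i(X_s^i-X_{s-1}^i),\qquad B_t^i=X_t^i-R_t^i,$$
with $Q_M^i=0$. The function $Q_t^i$ is concave, nondecreasing in $t$, and has derivative $p_t^i$ at $x_t^i$. The net credit $B_t^i$ lies in $[0,X_t^i]$ and is nondecreasing in $t$.

**Lemma A.4 (ratchet lemma).** *For all $i$ and $M<t\le T+1$,*
$$R_t^i\le Q_t^i(X_t^i)\le L\sigma_t/a_i.\tag{6}$$
*For $t\le T$ and every $d>0$,*
$$dZ_t^i\le\frac2\Lambda\big(f_i(d)\sigma_t+X_t^i\big),\tag{7}$$
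$$dZ_t^i\le\frac2\Lambda\big((3d+f_i(d))\sigma_t+4B_t^i\big).\tag{8}$$

*Proof.* If $X_s^i>X_{s-1}^i$, then $x_s^i=X_s^i$. For $t\ge s$, the integrand of $Q_t^i$ is then at least $p_s^i$ on $[X_{s-1}^i,X_s^i]$. Summing gives $R_t^i\le Q_t^i(X_t^i)$.

By (3), $\langle p_t,x_t\rangle\le b\sigma_t$. Averaging (1) with weights $p_t$ gives $-\lambda_t\le b\sigma_t+\frac18\max_jX_t^j$. Since $\widehat C_{t-1}^i\le4T^2$,
$$x_t^i\le4T^2+(T+b)\sigma_t+\tfrac18\max_jX_t^j .$$
The right side is nondecreasing in $t$, so it also bounds $\max_jX_t^j$. With $b\le T^2$ this gives $a_iX_t^i/\sigma_t\le7T^3$. The integrand of $Q_t^i$ is at most $\min\{1,\sigma_t/(a_iz)\}$. Hence $Q_t^i(X_t^i)\le(\sigma_t/a_i)(1+\ln(7T^3))$, which proves (6).

For $s\le t$, let $u=\max\{x_s^i/\sigma_s,f_i(d)\}$. Then $p_s^i\ge\psi_i(u)\ge d^2/u^2$, and (2) gives
$$d\sqrt{sw_s^i}\le2u\sqrt s=\frac2\Lambda\max\{x_s^i,f_i(d)\sigma_s\}.\tag{9}$$
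This proves (7).

For (8) we distinguish two cases. If $p_s^i>1/8$, then $w_s^i\le32$, so $d\sqrt{sw_s^i}\le6d\sqrt t$. If $p_s^i\le1/8$, then (3) gives $\psi_i(z/\sigma_s)\le1/2$ for $z\ge x_s^i/2$. Therefore
$$B_t^i\ge B_s^i\ge X_s^i-Q_s^i(X_s^i)\ge x_s^i/4,$$
and (9) completes the proof. ∎

**Lemma A.5 (potential lemma).** *On $\mathcal E$, for $M<t\le T+1$,*
$$\sum_{s<t}(1-v_s(\pi_s))\le\lambda_t+\sum_j\Big(Q_t^j(x_t^j)+\tfrac18R_t^j+\sigma_t\min\{1,1/a_j\}\Big)+O(L\sqrt t+LM).$$

*Proof.* Subtract (1) at time $s-1$ from (1) at time $s$, and average with weights $p_s$:
$$\lambda_s-\lambda_{s-1}=\sum_jp_s^j\Big[(x_{s-1}^j+\hat c_{s-1}^j-x_s^j)+a_j(\sigma_s-\sigma_{s-1})-\tfrac18(X_s^j-X_{s-1}^j)\Big].$$
By concavity of $Q_s^j$ and its monotonicity in time,
$$p_s^j(x_{s-1}^j+\hat c_{s-1}^j-x_s^j)\ge Q_{s-1}^j(x_{s-1}^j+\hat c_{s-1}^j)-Q_s^j(x_s^j).$$
Dropping indices, (3) and $p\hat c\le4$ give
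$$Q(x+\hat c)-Q(x)\ge\int_0^{\hat c}\frac{px^2}{(x+z)^2}\,dz=\frac{p\hat cx}{x+\hat c}\ge p\hat c-4\min\{1,\hat c/x\}.$$
Summing over $s\le t$ and telescoping,
$$\lambda_t+\sum_j\Big(Q_t^j(x_t^j)+\tfrac18R_t^j\Big)\ge\sum_{s<t}\big(\langle p_s,\hat c_s\rangle-4e_s\big)+\sum_{s\le t}(\sigma_s-\sigma_{s-1})\langle p_s,a\rangle.\tag{10}$$

Let $u=x_s^j/\sigma_s$. If $u\le a_j$, then $1/u=a_jp_s^j$. Otherwise $1\ge p_s^j\ge1/u^2$, so $1/u\le\min\{1,1/a_j\}$. Since $8/\sigma_s\le\sigma_s-\sigma_{s-1}$, (E5) yields
$$4\sum_{s<t}e_s\le\sum_{s<t}(\sigma_s-\sigma_{s-1})\langle p_s,a\rangle+\sigma_t\sum_j\min\{1,1/a_j\}+20L .$$
Substitute this into (10) and apply (E4). ∎

## B PROOFS FOR ADVERSARIAL ENVIRONMENTS

**Lemma B.1.** *On $\mathcal E$, for $M\le t\le T$ and $d\ge\max\{d_t^i,d_\nu\}$,*
$$\widehat C_t^i\le\sum_{s\le t}(1-v_s^\star)+(d+f_i(d))\sigma_t+\tfrac18B_t^i .$$

*Proof.* The case $t=M$ is trivial. Learner $i$ has at most $L$ instances. By Cauchy–Schwarz and (E1),
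$$\sum_{s\le t}\omega_s^i\,\mathrm{reg}_s=\sum_ww\,\mathrm{Reg}_t^{i,w}\le d\sum_ww\sqrt{n_t^{i,w}}\le d\sqrt{L\sum_{s\le t}(\omega_s^i)^2}\le5LdZ_t^i .$$
By (E2), $\widehat C_t^i-\sum_{s\le t}(1-v_s^\star)\le49LdZ_t^i$. Now apply (8), noting that $392L/\Lambda\le1/8$. ∎

**Proof of Theorem 3.1.** Work on $\mathcal E$ and assume $t>M$. Apply Lemma A.5 at time $t+1$. By (6), the summands with $j\ne i$ total $O(Lb_i\sigma_{t+1})$. For $j=i$, use $Q_{t+1}^i(x)\le x$ and (1):
$$\lambda_{t+1}+Q_{t+1}^i(x_{t+1}^i)+\tfrac18R_{t+1}^i\le\widehat C_t^i+a_i\sigma_{t+1}-\tfrac18B_{t+1}^i .$$
Insert Lemma B.1. The credit cancels because $B_{t+1}^i\ge B_t^i$. Since $a_i\le f_i(d)$ and $d\ge1$,
$$\sum_{M<s\le t}\mathrm{reg}_s=O\big((Lb_i+d+f_i(d))\sigma_{t+1}+LM\big).$$
The first $M$ rounds add at most $M$. ∎

**Remark B.2.** The base two enters this proof only through $w_s^i\le2/q_s^i$ and the number of distinct weights. If the weights are powers of $\rho\in[2,T]$, the constant $4$ in (2) becomes $2\rho$. The same proof then applies with $\Lambda$ and the other constants multiplied by fixed powers of $\rho$. Taking $\rho=\Theta(\log T)$ preserves Theorem 3.1 up to logarithmic factors, with $O(\log T/\log\log T)$ instances.

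## C PROOFS FOR ENVIRONMENTS WITH GAPS

**Proof of Theorem 3.2.** Here $\mathrm{reg}_s\in[0,1]$. Besides $\mathcal E$, assume that both inequalities in (5) hold on every time interval for the sequences $\mathrm{reg}_s\mathbf 1\{i_s=i\}$ and $\mathrm{reg}_s\mathbf 1\{\omega_s^i>0\}$, for all $i$. This fails with probability at most $4MTe^{-L}\le\delta/2$. Fix $t$.

*Step 1: the normalizer follows the benchmark.* Let $i$ attain the minimum in $H$, and let $d=\bar d_t^i$. Then $2d\le1/a_i+a_id^2\le H$. For $M<s\le t$, equation (1) and Lemma B.1 give
$$\lambda_s\le\sum_{l<s}(1-v_l^\star)+3H\sigma_s .$$
Lemma A.5, inequality (6) and $\mathrm{reg}_l\ge0$ give a lower bound. Together with Theorem 3.1, we obtain an absolute constant $c\ge1$ such that, for $M<s\le t$,
$$\Big|\lambda_s-\sum_{l<s}(1-v_l^\star)\Big|\le\zeta_s,\qquad\mathrm{Reg}(s)\le\zeta_s,\qquad\zeta_s:=c\,(L^2H\sqrt s+LM).\tag{11}$$

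Choose an integer $t_0\ge2M+2$ with $t_0=O(L^4H^2/\Delta^2+LM/\Delta)$ and $\Delta s\ge10\zeta_s$ for all $s\ge t_0$. The regret up to $\min\{t,t_0\}$ is at most $\zeta_{t_0}\le\Delta t_0/10$. This is $O(L^4H^2/\Delta+LM)$.

*Step 2: deficits follow cumulative gaps.* Fix $j\in J$. Put $g_s=v_s^\star-\bar v_s^j\in[\Delta_j,1]$ and $G_s=\sum_{l<s}g_l$. By (1), (E3), (11), and (7) with $d=1$,
$$\big|x_s^j+\tfrac18X_s^j-G_s-a_j\sigma_s\big|\le\zeta_s+\tfrac18(a_j\sigma_s+X_s^j).$$
The upper estimate gives $x_s^j\le G_s+\frac98a_j\sigma_s+\zeta_s$. The right side is nondecreasing in $s$, so it also bounds $X_s^j$. The lower estimate then gives
$$x_s^j\ge G_s+\tfrac78a_j\sigma_s-\zeta_s-\tfrac14X_s^j\ge\tfrac34G_s-\tfrac54\zeta_s .$$
For $t_0\le s\le t$ we have $G_s\ge\Delta_js/2\ge5\zeta_s$, and hence $x_s^j\ge G_s/2$.

*Step 3: the overhead.* For such $s$, we have $x_s^j/\sigma_s\ge u:=\Delta_j\sqrt s/(4\Lambda)$. Write $D_j=f_j^{-1}(\Delta_j\sqrt t)$. By (3),
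$$p_s^jx_s^j\le\sigma_s\frac{f_j^{-1}(u)^2}{u}\le\frac{4\Lambda^2D_j^2}{\Delta_j}.$$
Since $G_s\ge1\ge g_s$, we have $g_s/G_s\le2\ln(G_{s+1}/G_s)$. Therefore
$$\sum_{s=t_0}^tq_s^jg_s\le L+\frac{8\Lambda^2D_j^2}{\Delta_j}\sum_{s=t_0}^t\frac{g_s}{G_s}\le L+\frac{16L\Lambda^2D_j^2}{\Delta_j}.$$
By (5), the regret in the rounds from $t_0$ on that select $j$ is $O(L^3D_j^2/\Delta_j+L)$.

*Step 4: the other learners.* A selected instance is fed with probability at least $1/2$, independently of its proposal. The two inequalities in (5) therefore bound the regret in the rounds that select $i\notin J$ by $8\sum_w\mathrm{Reg}_t^{i,w}+25L$. Adding the contributions proves the theorem. ∎

**Proof of Corollary 3.3.** There are $O(\log T)$ epochs. Divide $\delta$ among them, and apply the theorems conditionally on the start of each. Epochs end at distinct powers of two, so the square roots of their lengths up to time $t$ sum to $O(\sqrt t)$. Since $b\le f(d)$, Theorem 3.1 gives $\mathrm{Reg}(t)=\tilde O(f(d)\sqrt t)$ for all $t\le T$.

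With a policy gap, at most $\mathrm{Reg}(t)/\Delta$ of the first $t$ rounds play a policy other than $\pi_\star$. So $\pi_\star$ has a strict majority at all times after some $t_1=\tilde O(f(d)^2/\Delta^2)$. By time $2t_1$ it is the candidate, and it is never replaced. The regret until then is $\tilde O(f(d)^2/\Delta)$.

In the last epoch, the constant learner has zero regret and the other $M$ learners have gap $\Delta$. Apply Theorem 3.2 with $H=2\sqrt{M+1}$. ∎

## D PROOFS FOR SECTION 4

**Proof of Theorem 4.1.** Rewards are deterministic. In the reference problem, learners outside $J$ always propose an optimal policy of value $1/2$. Each $j\in J$ always proposes a policy of value $1/2-\Delta_j$.

Fix $j\in J$ and let $n=\lfloor d_j^2/(4\Delta_j^2)\rfloor\ge d_j^2/(8\Delta_j^2)$. Modify the problem so that each instance of $j$, after being fed $n$ times, switches to an optimal policy of value $1/2+\Delta_j$. Its coefficient is at most $\max\{1,2\Delta_j\sqrt n\}\le d_j$.

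The two problems produce identical runs until $j$ has been selected $n$ times. Let $P$ be the common probability that this never happens. In the modified problem,
$$P\Delta_jT\le F_j(d_j)\sqrt T\le\Delta_jT/2,$$
so $P\le1/2$. In the reference problem, learner $j$ thus contributes expected regret at least $n\Delta_j/2\ge d_j^2/(16\Delta_j)$. Sum over $j$. ∎

**Proof of Corollary 4.2.** For $1\le d\le\sqrt T$ we have $F_j(d)\ge d$. To see this, let all learners always propose one policy with gap $d/\sqrt T$.

Let $\mathcal D_j=\{d\in[1,\sqrt T]:F_j(d)\le\sqrt T/4\}$. Discard the learners with $\mathcal D_j=\emptyset$; if none remain, the claim is trivial. For the $M'$ others, set
$$\frac1{a_j}=\sup_{d\in\mathcal D_j}\frac{d^2}{F_j(d)}\in\Big[\frac4{\sqrt T},\sqrt T\Big],\qquad f_j(d)=a_jd^2 .$$

Fix $i$ and $d\in\mathcal D_i$. Apply Theorem 4.1 to the other retained learners, with any $d_j\in\mathcal D_j$ and $\Delta_j=2F_j(d_j)/\sqrt T$. Learner $i$ has zero regret in that problem, so
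$$F_i(d)\ge\sum_{j\ne i}\frac{d_j^2}{32F_j(d_j)}.$$
Taking suprema gives $b_i\le32F_i(d)$. We also have $d+f_i(d)\le2F_i(d)$ and $M'\le1+b_i\sqrt T$.

Theorem 3.1 now gives the claim when $d_T^i\in\mathcal D_i$. Otherwise, since $d_T^i\le\sqrt T$, we have $\mathrm{Reg}(T)\le T\le4F_i(d_T^i)\sqrt T$. ∎

**Proof of Theorem 4.3.** Let $N=k+1$ and define
$$d_1=1,\qquad d_{m+1}=(17NA)^2d_m^{\alpha-1},\qquad\Delta_m=\frac{4N^2Ad_m^\alpha}{\sqrt T},\qquad U_m=\frac{16A\sqrt T}{d_m}.$$
The sequences $d_m$ and $\Delta_m$ increase, $U_m$ decreases, and
$$d_m/(4\Delta_m)>U_{m+1}.\tag{12}$$
We show that $\Delta_N>1/4$. Since $d_N=(17NA)^{2S}$, this gives $(17N^2A)^{2\alpha S+1}>\sqrt T$, which is the claim.

Suppose that $\Delta_N\le1/4$, so that in particular $T\ge N$. Split time into $N$ phases of length at least $T/(2N)$, with context $m$ in phase $m$.

*Reference problem.* Learner 1 always proposes an optimal policy, of reward $1/2$. Learner 2 always proposes a policy of reward $1/2-\Delta_l$ in context $l$. By the guarantee and Markov's inequality, $\mathrm{Reg}(T)\le4A\sqrt T$ with probability at least $3/4$.

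*Problem $m$.* A third policy $\pi_\star$ has reward $1/2+\Delta_m$ in context $m$ and $1/2$ elsewhere. The *$m$-score* of an instance of learner 2 adds $2\Delta_m$ for each feed in context $m$, and $\Delta_l$ for each feed in a context $l\ne m$. The instance *ripens for $m$* at the first $n\ge1$ for which its score after $n$ feeds is at least $d_m\sqrt n/2$.

In problem $m$, an instance proposes $\pi_\star$ forever after ripening. Until then its regret equals its score, whose increments are at most $1/2$. Its coefficient is therefore at most $d_m$.

*Ripening is forced.* Let $E_m$ be the event that some instance ripens for $m$ by the end of phase $m$. Problem $m$ and the reference problem produce identical runs until ripening occurs. On $E_m^c$, the regret in problem $m$ is at least $\Delta_mT/(2N)$. Hence
$$\Pr(E_m^c)\le\frac{2NAd_m^\alpha}{\Delta_m\sqrt T}=\frac1{2N}.$$
So the reference problem has a run in which all of $E_1,\dots,E_N$ hold and $\mathrm{Reg}(T)\le4A\sqrt T$.

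*The instances are distinct.* In that run every score is at most $8A\sqrt T$. If an instance ripens for $m$ at its $n$th feed, then $\sqrt n\le U_m$. If this happens in phase $l\le m$, its score is at most $2\Delta_ln$, so
$$\sqrt n\ge d_m/(4\Delta_l)\ge d_l/(4\Delta_l).$$
For $l<m$ this contradicts (12). Ripening for $m$ therefore occurs in phase $m$.

For $m<N$, (12) also shows that the ripened instance has $\sqrt n>U_{m+1}$. It has been fed too often to ripen for any $m'>m$ in phase $m'$. The run thus uses $N=k+1$ distinct instances, a contradiction. ∎
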